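# A Short Proof of the General Policy Gradient Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the *general policy gradient theorem* of Ciosek and Whiteson, which covers stochastic and deterministic policies alike. We observe that the theorem remains exactly true when every gradient is replaced by a finite difference, and that in this form it is a telescoping sum. One application of dominated convergence, against a measure that does not move with the policy, then completes the proof. No auxiliary lemma is needed. We also show that this one limiting step requires a hypothesis, and that it succeeds in cases where the integrals in the original proof diverge.

## Introduction

*Policy gradient theorems* express the derivative of an agent's return as an average over the states it visits. There is one for *stochastic policy gradients* (SPG) (Sutton et al. 2000) and another for *deterministic policy gradients* (DPG) (Silver et al. 2014). Ciosek and Whiteson (2018) showed that both descend from the formula

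$$
\nabla J=\int_s d\rho(s)\Big[\nabla V(s)-\int_a d\pi(a\mid s)\,\nabla Q(a,s)\Big]. \tag{1}
$$

Their proof, repeated in the journal version (Ciosek and Whiteson 2020), is the simplest proof of (1) known to us. It moves a derivative inside the integral defining $Q$ at every state and action, and does the same for the integral defining $J$. It then connects the two through a flow equation for $\rho$, which is proved as a separate lemma.

In this paper, we cancel first and differentiate last. Finite differences pass through integrals by linearity, so both of those interchanges disappear, and the cancellation fits on one line. A single differentiation under the integral sign remains. The same line also proves (1) under the assumptions that the original proof uses, so no generality is lost.

The finite-difference identity is not new. It is a form of the *performance difference lemma* (Kakade and Langford 2002, Lemma 6.1), which we prove in passing. Our contribution is the observation that (1) is its derivative with respect to the policy that does *not* generate the trajectory.

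## Background

We work with a *Markov decision process* with measurable state and action spaces $S$ and $A$, mean reward $R(a,s)$, transition kernel $p$, initial distribution $p_0$ and discount $\gamma\in[0,1)$. For each parameter $\phi$ in an open subset of $\mathbb R^n$, the policy $\pi_\phi(\cdot\mid s)$ is a probability kernel, which need not have a density. Its expected discounted return from $s$ is $V_\phi(s)$, and

$$
Q_\phi(a,s)=R(a,s)+\gamma\int_{s'}dp(s'\mid a,s)\,V_\phi(s'),\qquad J_\phi=\int_s dp_0(s)\,V_\phi(s). \tag{2}
$$

We take these quantities to be well defined and finite. We do not assume ergodicity.

Fix the current parameter $\theta$, and omit the subscript when $\phi=\theta$. For any quantity $F_\phi$, write $\nabla F$ for its gradient at $\theta$, and put

$$
\Delta F=F_\phi-F_\theta,\qquad h=\phi-\theta .
$$

Expectations always refer to the trajectory $(s_0,a_0,s_1,a_1,\dots)$ of the *current* policy, with $s_0\sim p_0$. The *discounted occupancy measures* are $\rho=\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t)$ and $\mu=\sum_{t\ge0}\gamma^t\,\mathrm{Law}(a_t,s_t)$. Since $a_t\sim\pi(\cdot\mid s_t)$, these definitions say that

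$$
\int d\mu\,f=\int_s d\rho(s)\int_a d\pi(a\mid s)\,f(a,s)=\sum_{t\ge0}\gamma^t\,\mathbb E[f(a_t,s_t)] \tag{3}
$$

whenever $f$ is nonnegative or $\mu$-integrable.

Formula (1) presupposes that $\nabla V$ and $\nabla Q$ exist. It also needs some regularity, which the original statement leaves implicit. Either of the following conditions is enough.

- **(D) Domination.** There is a $\mu$-integrable function $L$ such that, for all $\phi$ near $\theta$, $\Delta V$ is $\rho$-integrable and $|\Delta V(s)-\Delta Q(a,s)|\le L(a,s)\,|h|$.
- **(O) Original assumptions.** $\nabla V$ is $\rho$-integrable, $\nabla Q(a,s)=\gamma\int_{s'}dp(s'\mid a,s)\nabla V(s')$, and $\nabla J=\int_s dp_0(s)\nabla V(s)$.

For example, if the gradient of $V_\phi(s)$ is bounded by $C$ for all $s$ and all $\phi$ near $\theta$, then (D) holds with $L=2C$. Condition (O) lists what the proof of Ciosek and Whiteson uses, except that their lemma asks for a bounded $\nabla V$.

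## Policy Gradients from Value Differences

### Main Idea

Suppose we record a trajectory under $\theta$ and then re-evaluate its states and actions under $\phi$. By (2), the change in the value of an action is the expected discounted change in the value of the next state. Hence the discounted changes in the action values account for the changes in all the state values except the first. The first has expectation $\Delta J$.

### Relationship to Other Proofs

The closest proof is that of Ciosek and Whiteson (2018). Their flow equation rests on the same shift of a series as our telescoping sum, and under (O) our argument is a compression of theirs. Under (D), it also removes steps: neither equation in (2) is differentiated, and the differentiability of $J$ is a conclusion.

Obtaining derivatives from performance differences is an established technique (Cao 2007). The usual derivation lets the *perturbed* policy generate the trajectory, so it must account for the change in the occupancy measure (e.g., Lee 2020, Appendix A.2; Vu et al. 2026, Appendix C.3). Exchanging the roles of the two policies removes that step. We are not aware of an earlier derivation of (1) in this way, though so short an argument may be folklore.

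Sutton et al. (2000) and Silver et al. (2014) differentiate the Bellman equation and unroll the result, each for one type of policy. Nachum and Dai (2020, Section 5.1) obtain SPG from linear programming duality and Danskin's theorem. Their derivation also holds the occupancy measure fixed, and the double robustness of their Lagrangian is a close relative of (4) below. Our proof needs neither a gradient recursion nor duality.

## Analysis

In this section, we prove the theorem, recover SPG and DPG, and examine the regularity conditions.

### General Policy Gradient Theorem

**Theorem 1 (General Policy Gradient Theorem; Ciosek and Whiteson).** *Let the policies be arbitrary probability kernels for which $\nabla V$ and $\nabla Q$ exist. If (D) or (O) holds, then $J$ is differentiable at $\theta$ and*

$$
\nabla J=\int_s d\rho(s)\Big[\nabla V(s)-\int_a d\pi(a\mid s)\,\nabla Q(a,s)\Big].
$$

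*Proof.* Assume (D). By (2), $\mathbb E[\Delta Q(a_t,s_t)]=\gamma\,\mathbb E[\Delta V(s_{t+1})]$, so (3) gives

$$
\int d\mu\,(\Delta V-\Delta Q)=\sum_{t\ge0}\Big(\gamma^t\,\mathbb E[\Delta V(s_t)]-\gamma^{t+1}\,\mathbb E[\Delta V(s_{t+1})]\Big)=\mathbb E[\Delta V(s_0)]=\Delta J. \tag{4}
$$

Everything converges absolutely, because $\int d\mu\,|\Delta Q|\le\sum_{t\ge1}\gamma^t\,\mathbb E|\Delta V(s_t)|\le\int d\rho\,|\Delta V|<\infty$. Since $\mu$ does not depend on $\phi$, dominated convergence lets us differentiate (4) at $\phi=\theta$. This gives $\nabla J=\int d\mu\,(\nabla V-\nabla Q)$, which is the claim.

Under (O), read (4) and its convergence bound with $\nabla$ in place of $\Delta$. ∎

Identity (4) also yields the two classical theorems, without our having to show that $\nabla V$ or $\nabla Q$ exists. For both corollaries, let $R$ be bounded. Then $|V_\phi|$ and $|Q_\phi|$ are at most $M=\sup|R|/(1-\gamma)$, so (4), which uses only the integrability of $\Delta V$, holds for every initial distribution. Substituting the Bellman equation $V_\phi(s)=\int_a d\pi_\phi(a\mid s)Q_\phi(a,s)$ at both $\phi$ and $\theta$ turns it into

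$$
\Delta J=\int_s d\rho(s)\int_a\big(d\pi_\phi(a\mid s)-d\pi_\theta(a\mid s)\big)\,Q_\phi(a,s). \tag{5}
$$

**Corollary 1 (Stochastic Policy Gradient Theorem).** *Suppose the policies have densities with respect to a σ-finite measure $da$, and that these are differentiable at $\theta$. Suppose also that $|\Delta\pi(a\mid s)|\le K(a,s)|h|$ near $\theta$, where $\kappa=\sup_s\int_a da\,K(a,s)<\infty$. Then*

$$
\nabla J=\int_s d\rho(s)\int_a d\pi(a\mid s)\,\nabla\log\pi(a\mid s)\,Q(a,s).
$$

*Proof.* Applying (5) with a point mass as the initial distribution gives $|\Delta V(s)|\le M\kappa|h|/(1-\gamma)$ for every $s$. By (2), the same bound holds for $|\Delta Q|$, so replacing $Q_\phi$ by $Q$ in (5) costs $O(|h|^2)$. Dominated convergence now gives $\nabla J=\int_s d\rho(s)\int_a da\,\nabla\pi(a\mid s)\,Q(a,s)$. Where $\pi>0$, we have $\nabla\pi=\pi\nabla\log\pi$. Where $\pi=0$, the parameter $\theta$ minimises the density, so $\nabla\pi=0$. ∎

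**Corollary 2 (Deterministic Policy Gradient Theorem).** *Suppose the policy takes the action $\pi_\phi(s)\in A=\mathbb R^d$, which is differentiable at $\theta$ and satisfies $|\Delta\pi(s)|\le K(s)|h|$ near $\theta$ for a $\rho$-integrable $K$. Suppose also that $\nabla_aQ_\phi(a,s)$ is uniformly bounded and is continuous in $(\phi,a)$ for each $s$. Then*

$$
\nabla J=\int_s d\rho(s)\,\nabla\pi(s)\,\nabla_aQ(\pi(s),s).
$$

*Proof.* By the mean value theorem, the inner integral in (5) equals $\Delta\pi(s)^\top\nabla_aQ_\phi(\xi,s)$ for some $\xi$ on the segment from $\pi_\theta(s)$ to $\pi_\phi(s)$. For each $s$, this is $h^\top\nabla\pi(s)\nabla_aQ(\pi(s),s)+o(|h|)$. It is also bounded by a constant times $K(s)|h|$, so dominated convergence applies. ∎

### Regularity Analysis

Because (4) is exact, our one interchange of derivative and integral gives nothing away. Whenever $\Delta V$ is $\rho$-integrable and $\nabla V-\nabla Q$ is $\mu$-integrable, (1) holds *if and only if* that interchange is valid. The next lemma shows that it is not automatically valid.

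**Lemma 1 (Regularity Is Needed).** *There is an ergodic MDP and a family of policies for which $V_\phi$ and $Q_\phi$ are uniformly bounded and smooth in $\phi$, and both sides of (1) exist, but the two sides differ.*

The journal version (Ciosek and Whiteson 2020) assumes that $V$ is bounded, measurable in the state and continuously differentiable in the parameter. By Lemma 1, this is insufficient if differentiability is understood state by state. If it is understood in the supremum norm, then (D) holds and Theorem 1 applies.

On the other hand, (D) covers cases that the original proof does not.

**Lemma 2 (Non-integrable Value Gradients).** *There is an MDP with bounded rewards and a family of policies for which $\nabla V$ and $\nabla Q$ exist and (D) holds, but $\int_s d\rho(s)\,\nabla V(s)=\infty$.*

The original proof integrates the two terms of (1) separately, which in this example gives $\infty-\infty$. Both lemmas are proved in the supplement, and neither is used in the proof of Theorem 1.

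## Conclusions

This paper showed that the general policy gradient theorem is the derivative of an exact identity between value differences along trajectories of the current policy. The resulting proof consists of one telescoping sum and one use of dominated convergence. The same identity covers the assumptions of the original proof and recovers SPG and DPG.

## References

Cao, X.-R. 2007. *Stochastic Learning and Optimization: A Sensitivity-Based Approach*. Springer.

Ciosek, K., and Whiteson, S. 2018. Expected policy gradients. In *AAAI*. arXiv:1706.05374.

Ciosek, K., and Whiteson, S. 2020. Expected policy gradients for reinforcement learning. *Journal of Machine Learning Research* 21:1–51. arXiv:1801.03326.

Conrad, K. Differentiating under the integral sign. Expository notes, University of Connecticut.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML*.

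Lee, D. 2020. Advanced policies: A first-principles path from policy gradient to Q-learning. arXiv:2005.08844.

Nachum, O., and Dai, B. 2020. Reinforcement learning via Fenchel-Rockafellar duality. arXiv:2001.01866.

Silver, D.; Lever, G.; Heess, N.; Degris, T.; Wierstra, D.; and Riedmiller, M. 2014. Deterministic policy gradient algorithms. In *ICML*.

Sutton, R. S.; McAllester, D.; Singh, S.; and Mansour, Y. 2000. Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems 12*, 1057–1063.

Vu, V.; Xu, R.; Zhang, J.; and Zhang, Y. 2026. Expressivity and statistical trade-offs in diffusion policy learning. arXiv:2607.07967.

## Supplement

### Proofs

Both examples use $A=[-1,1]$, $R(a,s)=a$, a deterministic policy with a scalar parameter, and $\theta=0$.

*Proof of Lemma 1.* We embed a textbook counterexample to Leibniz's rule (see, e.g., Conrad) in an MDP. Let $S=(0,1)$, and let $p_0$ and every $p(\cdot\mid a,s)$ be uniform. The states are then independent and identically distributed, so the process is ergodic. Take

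$$
\pi_\phi(s)=\frac{\phi^2}{\phi^2+s^2}\cdot\frac{2\phi s}{\phi^2+s^2}.
$$

Both factors lie in $[-1,1]$ and are smooth in $\phi$ for each $s$. Direct integration gives $\int_0^1\pi_\phi(s)\,ds=\phi/(1+\phi^2)$. Hence

$$
J_\phi=\frac{\phi}{(1-\gamma)(1+\phi^2)},\qquad V_\phi(s)=\pi_\phi(s)+\gamma J_\phi,\qquad Q_\phi(a,s)=a+\gamma J_\phi,
$$

all of which are uniformly bounded and smooth in $\phi$. At $\theta=0$, we have $\nabla V(s)-\nabla Q(a,s)=\nabla\pi(s)=0$ for every $s$ and $a$. The right-hand side of (1) therefore vanishes, while $\nabla J=1/(1-\gamma)$. ∎

*Proof of Lemma 2.* Let $0<\gamma<1$ and $S=\{0,1,2,\dots\}$. The process starts at $0$ and moves from $s$ to $s+1$ whatever the action, so $\rho(\{s\})=\gamma^s$. Put $c_s=\gamma^{-s}(s+1)^{-2}$ and $\pi_\phi(s)=\sin(\phi c_s)$. Then

$$
V_\phi(s)=\sum_{k\ge0}\gamma^k\sin(\phi c_{s+k}),\qquad Q_\phi(a,s)=a+\gamma V_\phi(s+1).
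$$

Since $\sum_k\gamma^kc_{s+k}<\infty$, the series can be differentiated term by term. Thus $\nabla V$ and $\nabla Q$ exist, and

$$
\nabla V(s)=\gamma^{-s}\sum_{j\ge s+1}j^{-2}\ \ge\ \frac{\gamma^{-s}}{s+1}.
$$

It follows that $\int_s d\rho(s)\,\nabla V(s)\ge\sum_s(s+1)^{-1}=\infty$. However, $\Delta V$ is bounded and $|\Delta V(s)-\Delta Q(a,s)|=|\sin(\phi c_s)|\le c_s|\phi|$. Since $\sum_s\gamma^sc_s=\sum_{j\ge1}j^{-2}<\infty$, condition (D) holds with $L(a,s)=c_s$. ∎
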